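\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\act}{\mathcal{A}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\limavg}{\mathsf{LimAvg}}
\newcommand{\limsupavg}{\mathsf{LimSupAvg}}
\newcommand{\peak}{\mathsf{Peak}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\Rew}{\mathsf{Rew}}
\newcommand{\Len}{\mathsf{Len}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\dead}{\mathsf{dead}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\work}{\mathsf{work}}
\newcommand{\fix}{\mathsf{fix}}
\newcommand{\chk}{\mathsf{check}}
\newcommand{\inc}{\mathsf{inc}}
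\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\pfa}{\mathsf{P}}
\newcommand{\gad}{\mathsf{H}}

\title{The Tower Complexity of Quantitative\\ Limit-Average Constraints in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study partially observable Markov decision processes (POMDPs) with limit-average payoff. We determine the complexity of approximating three values: (i)~the largest payoff attainable with positive probability; (ii)~the largest limsup-average payoff attainable almost surely; and (iii)~the optimal expected payoff, under the classical assumption that it does not depend on the initial state. All three problems are TOWER-complete. They are thus decidable but not elementary, and hardness holds for a single observation and any fixed error below $\frac12$.
The upper bounds rest on a theorem about every POMDP with $n$ states: the best average reward over a horizon that is a tower of exponentials of height $2^{O(n)}$ can be sustained forever, up to $\epsilon$ and with positive probability, by a finite-memory strategy. We show that height $2^{\Omega(n)}$ is necessary, both for the horizon and for the memory.
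\end{abstract}

\section{Introduction}

\noindent{\bf POMDPs with limit-average payoff.}
In a \emph{partially observable Markov decision process (POMDP)} a controller steers a finite stochastic system while seeing only an observation of its state. Each step yields a reward in $[0,1]$, which the controller need not see. For a system that runs indefinitely the usual measure of performance is the long-run average reward. The averages may fail to converge, so there are two payoffs: their limit inferior $\limavg$ and their limit superior $\limsupavg$.

\smallskip\noindent{\bf Expectation and probabilistic semantics.}
Under the \emph{expectation} semantics the controller maximizes the mean payoff. Under the \emph{probabilistic} semantics, studied by Chatterjee and Chmel\'ik~\cite{CC13}, it has to meet a payoff threshold with a prescribed probability. The two extreme requirements are \emph{positive} and \emph{almost-sure} winning. The constraint is \emph{qualitative} if the payoff threshold is~$1$, and \emph{quantitative} otherwise. Few systems can earn the maximal reward almost all the time. One therefore wants to know which quantitative guarantees can be computed, at least approximately, and how much time and memory they require.

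\smallskip\noindent{\bf Previous results.}
For almost-sure winning with $\limavg$, it is shown in~\cite{CC13} that the qualitative problem is EXPTIME-complete for finite-memory strategies, with exponential memory, and that the quantitative problem is undecidable. The expectation value cannot be approximated~\cite{MHC03}. It is the limit of the finite-horizon values~\cite{RSV02,VZ16}, and the convergence can be slower than under perfect observation~\cite{RV17}. Finite-memory strategies are near-optimal in expectation. This was proved by Yu and Bertsekas~\cite{YB08} when the value does not depend on the initial distribution (\emph{constant gain}), and by Chatterjee, Saona and Ziliotto~\cite{CSZ22} in general. Neither result bounds the memory. Approximation algorithms with explicit bounds are known under assumptions that make the process forget its past: ergodicity in the blind case~\cite{CLSZ24}, a Doeblin condition with known parameters~\cite{CLSZ26}, and revelation of the state, where the problem is EXPTIME-complete~\cite{ACL26}.

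\smallskip\noindent{\bf Our contributions.}
Let $V_T$ be the largest expected total reward in $T$ steps, over all strategies and all starting states. We call $\peak=\lim_T V_T/T$ the \emph{peak value}. Subadditivity approximates it from above and~\cite{CSZ22} approximates it from below. Its mere computability thus follows from earlier work, but that argument gives no bound on horizon, memory or running time. We determine all three.

\begin{enumerate}
\item \emph{(Strategy complexity).}
Consider any POMDP with $n$ states, action set $\act$, and positive transition probabilities at least $p$. Let $N$ be a tower of $12n^32^n$ exponentials with $\lceil|\act|/(p\epsilon)\rceil$ on top. Then $V_N/N$ is within $\epsilon$ of $\peak$, and a strategy with at most $N$ memory states attains $\peak-\epsilon$ with positive probability (Theorem~\ref{thm:main}). A height exponential in $n$ is necessary for the horizon (Theorem~\ref{thm:horizon}) and for the memory, even of randomized strategies (Theorem~\ref{thm:memory}).

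\item \emph{(Probabilistic semantics).}
For arbitrary POMDPs, approximating the positive value of either payoff, or the almost-sure value of $\limsupavg$, is TOWER-complete (Theorems~\ref{thm:upper} and~\ref{thm:hard}). Every other choice of payoff and probability threshold is inapproximable (Table~\ref{tab:results}).

\item \emph{(Expectation semantics).}
Approximating the value of constant-gain POMDPs is TOWER-complete. This class contains the one-player models of~\cite{CLSZ24,CLSZ26}, and the algorithm needs no mixing parameter. Conversely, constant gain alone allows no elementary algorithm.
\end{enumerate}

\noindent{\em Technical contributions.}
We cut a finite-horizon strategy into pieces that start at almost equal beliefs, and replay these pieces forever. There are three obstacles. The reward may be concentrated in rare and very long pieces; we exclude this with a stopping-time form of Pliss's lemma~\cite{Pliss72}. Small errors in the beliefs may add up; we control them by comparing flows across cuts, in the spirit of perturbation bounds for Markov chains~\cite{OC93,SV03}. Finally, a risk that is negligible in one piece is fatal when repeated forever. We remove it by showing that a fast enough return with a small enough error implies a return with no error. Restarting a strategy at recurring belief supports is an idea of~\cite{CSZ22}, but our proof does not use that paper's theorem.

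For the lower bounds we build POMDPs of peak value~$0$ that earn almost the maximal reward for a tower number of steps. We combine them with a test for computations in the style of Freivalds~\cite{Fre81} and Condon and Lipton~\cite{CL89}, using the scheme of test, reward and restart from~\cite[Section~5]{CC13}.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
& \multicolumn{3}{c}{Required probability} & \multicolumn{2}{c}{Expectation}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-6}
& Positive & Fixed in $(0,1)$ & One & General & Constant gain\\
\midrule
$\limavg$ & \textbf{TOWER-c} & Undec. & Undec. & Undec. & \textbf{TOWER-c}\\
$\limsupavg$ & \textbf{TOWER-c} & Undec. & \textbf{TOWER-c} & Undec. & \textbf{TOWER-c}\\
\bottomrule
\end{tabular}
\caption{Complexity of approximating the value. The bold entries are our results. The others follow from~\cite{CL89,MHC03,CC13}; see Remark~\ref{rem:undec}.}
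\label{tab:results}
\end{table}

\section{Definitions}

\noindent{\bf Notations.}
Let $\tow(0,x)=x$ and $\tow(k+1,x)=2^{\tow(k,x)}$, and write $\tow(k)=\tow(k,1)$. The class TOWER consists of the problems solvable in time $\tow(e(|z|))$ on input $z$, for some elementary function $e$. Hardness refers to many-one reductions that run in elementary time~\cite{Sch16}.

\begin{definition}[POMDP]
A POMDP $G=(S,\act,\delta,\obs,\gamma,s_0)$ has finite sets $S$, $\act$, $\obs$ of states, actions and observations, a distribution $\delta(s,a)$ on $S$ for each state $s$ and action $a$, a surjective observation function $\gamma:S\to\obs$, and an initial state $s_0$. It is equipped with rewards $r:S\times\act\to[0,1]$. It is \emph{blind} if $|\obs|=1$.
\end{definition}

States that are not reachable from the initial state are always deleted. We write $n=|S|$, and $p\in(0,\frac12]$ is a lower bound on the positive transition probabilities. In algorithmic statements all numbers are rationals written in binary.

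\smallskip\noindent{\bf Histories, supports, and strategies.}
A \emph{path} $s\,a_0\,s_1\cdots a_{t-1}\,s_t$ follows transitions of positive probability. It produces the \emph{history} $(a_0,\gamma(s_1))\cdots(a_{t-1},\gamma(s_t))$, of length $t$. For $B\subseteq S$ and a history $h$, the \emph{support} $B\cdot h$ is the set of last states of paths that start in $B$ and produce $h$.

A \emph{strategy} $\sigma$ maps every word of $(\act\times\obs)^*$ to a distribution on $\act$. It is \emph{pure} if it does not randomize. A strategy can be started in any state $s$, which gives a measure $\prb^\sigma_s$ and an expectation $\Exp^\sigma_s$. We denote by $X_t$, $H_t$ and $r_t$ the state, the history and the reward at time $t\ge0$.

A \emph{finite-memory} strategy has a finite set $M$ of memory states, one of them initial. As in~\cite{CC13}, it draws the action from a distribution that depends on the memory. It draws the next memory state from a distribution that depends on the memory, the action and the new observation. This defines a Markov chain on $S\times M$. In each recurrent class of this chain the average reward converges almost surely to a constant, the \emph{gain} of the class.

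\smallskip\noindent{\bf Plans.}
A \emph{plan} is a function $\varphi:(\act\times\obs)^*\to\act\cup\{\mathsf{stop}\}$, that is, a pure strategy that may stop. Its \emph{duration} $\tau$ is the number of actions played before it stops. The \emph{residual plan} after a history $u$ is $v\mapsto\varphi(uv)$. A path of length $t$ that follows a plan has probability at least $p^t$ under that plan.

\smallskip\noindent{\bf Values.}
The payoffs $\limavg$ and $\limsupavg$ are the limit inferior and the limit superior of $\frac1T\sum_{t<T}r_t$. For a payoff $f$, the \emph{positive value} is the supremum of all $\lambda$ such that $\prb^\sigma_{s_0}(f\ge\lambda)>0$ for some $\sigma$. The \emph{almost-sure value} is defined in the same way with probability~$1$. The \emph{expectation value} of $s$ is $\sup_\sigma\Exp^\sigma_s(f)$. The POMDP has \emph{constant gain} if the expectation value of $\limavg$ is the same for all states. To \emph{approximate} a value is to output, given $G$ and $\epsilon>0$, a number within $\epsilon$ of it.

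\begin{definition}[Peak value]
Let $V_T(s)=\max_\sigma\Exp^\sigma_s\big(\sum_{t<T}r_t\big)$ and $V_T=\max_sV_T(s)$. The \emph{peak value} of $G$ is $\peak(G)=\inf_{T\ge1}V_T/T$.
\end{definition}

By backward induction, $V_T(s)$ is attained by a pure strategy.

\begin{lemma}\label{lem:peak}
We have $V_T/T\to\peak(G)$. For every strategy and every starting state, $\limsupavg\le\peak(G)$ almost surely.
\end{lemma}
\begin{proof}
Given the whole path up to some time, the rest of the strategy is a strategy started in the current state. So the conditional expected reward of the next $T$ steps is at most $V_T$. Hence $V_{T'+T}\le V_{T'}+V_T$, and Fekete's lemma gives the first claim. The strong law for bounded martingale differences, applied to consecutive blocks of length $T$, gives $\limsupavg\le V_T/T$ almost surely for every $T$.
\end{proof}

\section{Strategy complexity}

In this section we turn a strategy that does well for a long finite time into a finite-memory strategy that does almost as well forever. The case $n=1$ is trivial, so let $n\ge2$.

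\subsection{Returning to a set of states}

Fix $K\subseteq S$. A non-empty set $B$ is \emph{$K$-returnable} if there is a plan that, from every state of $B$, almost surely stops in a state of $K$. Let
\[
D=n2^n\,(|\act|/p)^{n2^n}.
\]
The first lemma is the standard analysis of almost-sure reachability through supports~\cite{BGB12,CC13,CCGK16}.

\begin{lemma}\label{lem:canon}
There is a randomized \emph{return procedure} that remembers only the current support and has the following property. Started with a $K$-returnable set $B$, from any state of $B$, it almost surely stops in $K$, after at most $D$ steps in expectation.
\end{lemma}
\begin{proof}
Call an action $a$ \emph{allowed} at $B$ if every non-empty set $B\cdot(a,o)$ is $K$-returnable. The procedure stops if $B\subseteq K$. Otherwise it plays a uniformly random allowed action and updates $B$.

Let $\varphi$ witness that $B$ is $K$-returnable. Its residual plans witness the same for all supports that arise under $\varphi$. So $\varphi$ plays only allowed actions, and it stops only at supports contained in $K$. Thus from each pair $(s,B)$ with $s\in B$, some path of allowed actions leads to a pair whose support is contained in $K$. A shortest such path has fewer than $n2^n$ steps. Hence in each block of $n2^n$ steps the procedure stops with conditional probability at least $(p/|\act|)^{n2^n}$.
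\end{proof}

Arbitrarily small error does not in general imply zero error; this is the difference between the value~1 problem~\cite{GO10} and almost-sure winning. The next lemma shows that the implication does hold when the expected duration is bounded.

\begin{lemma}\label{lem:return}
Let $L\ge\max(5,1/p)$ be an integer, let $0\le\zeta<1/\tow(2^{n+1},L)$, and let $B\neq\emptyset$. Suppose that some plan satisfies $\Exp_s(\tau)\le L$ and $\prb_s(X_\tau\notin K)\le\zeta$ for all $s\in B$. Then $B$ is $K$-returnable.
\end{lemma}
\begin{proof}
Let $L_0=L$ and $L_{i+1}=L_i^{2L_i+1}$. Since $L_{i+1}\le\tow(2,L_i)$, we have $\zeta L_i<1$ for all $i\le2^n$. Let $\fam_i$ be the family of non-empty sets $B'$ for which some plan satisfies
\[
\Exp_s(\tau)\le L_i\quad\text{and}\quad\prb_s(X_\tau\notin K)\le\zeta L_i\qquad\text{for all }s\in B'.
\]
These families increase with $i$ and contain $B$. So $\fam_i=\fam_{i+1}$ for some $i<2^n$.

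Take $B'\in\fam_i$ and run its plan for at most $2L_i$ steps from a state of $B'$. Each path that can arise has probability at least $L_i^{-2L_i}>\zeta L_i$, so none of them stops outside $K$. By Markov's inequality the plan stops with probability at least $\frac12$. Suppose that it has not stopped, and let $u$ be the history. Conditioning on a path with history $u$ increases the two bounds by a factor of at most $L_i^{2L_i}$. This applies to every state of $B'\cdot u$, so the residual plan shows that $B'\cdot u\in\fam_{i+1}=\fam_i$. We may therefore start again with the plan of $B'\cdot u$ in $\fam_i$. Repeating this stops almost surely, and never outside $K$.
\end{proof}

\subsection{From finite horizon to finite memory}

\noindent{\bf Scales.}
Fix $\epsilon\in(0,1)$ and put
\[
q=\lceil|\act|/(p\epsilon)\rceil,\qquad k=2^{n+2},\qquad c=n^2+2,\qquad z_j=\tow\big((j+1)k,\,q\big).
\]
Thus $z_{j+1}=\tow(k,z_j)$. Every $y\ge z_0$ satisfies
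\begin{equation}\label{eq:large}
y\ge D\ge1/p,\qquad y\ge10n2^n/\epsilon,\qquad y^{3n}\le2^y .
\end{equation}
Indeed, $u=\tow(n,q)$ is at least $\max(16,q,2^n)$, so $D$ and $10n2^n/\epsilon$ are at most $u^{u^2+2}\le\tow(2,u)\le z_0$. The last inequality in~\eqref{eq:large} follows from $y\ge9n^2$.

For the rest of the subsection fix a horizon $T\ge z_{(n+1)c+1}$, and a starting state and a pure strategy $\sigma$ that attain $V_T$. Write $\prb$ and $\Exp$ for the resulting process, and let
\[
\lambda=V_T/T-\epsilon/2 .
\]
We will construct a finite-memory strategy with gain at least $\lambda-\epsilon/2$, so we may assume $\lambda>0$. For a history $h$ of length $t$ let $\prb(h)=\prb(H_t=h)$. If $\prb(h)>0$, its \emph{belief} is $b_h(s)=\prb(X_t=s\mid H_t=h)$. The \emph{mass} of a set of histories, possibly of different lengths, is the sum of their probabilities.

\smallskip\noindent{\bf Good histories.}
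For a history $h$ with $\prb(h)>0$ and $|h|\le T$, let
\[
W(h)=\min_\varphi\ \sum_{s}b_h(s)\,\Exp^\varphi_s\Big(\sum_{t<\tau}(r_t-\lambda)\Big).
\]
Here $\varphi$ ranges over the plans that play $\sigma(hu)$ after $u$ until they stop, and that stop within $T-|h|$ steps. Stopping at once is possible, so $W(h)\le0$. We call $h$ \emph{good} if $|h|<T$ and $W(h)=0$. After a good history, $\sigma$ earns at rate at least $\lambda$ however it is interrupted.

\begin{lemma}\label{lem:good}
The good histories have mass at least $\epsilon T/2$.
\end{lemma}
\begin{proof}
For $|h|=t<T$ we have $W(h)=\min(0,U(h))$, where $U(h)=\Exp(r_t-\lambda+W(H_{t+1})\mid H_t=h)\le1$. So $W(h)=U(h)$ if $h$ is not good, and $W(h)\ge U(h)-1$ if it is. Hence
\[
\Exp\, W(H_t)\ \ge\ \Exp(r_t-\lambda)+\Exp\, W(H_{t+1})-\prb(H_t\text{ is good}).
\]
Sum over $t<T$, and use $W(H_0)\le0$, $W(H_T)=0$ and $\sum_{t<T}\Exp(r_t-\lambda)=\epsilon T/2$.
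\end{proof}

We next select many good histories whose beliefs nearly agree, in ratio, on a set $B$ and are negligible outside $B$.

\begin{lemma}\label{lem:cell}
There are $i\in\{0,\ldots,n\}$, a non-empty set $B\subseteq S$, and a set $R$ of good histories with the following properties, where $y=z_{ic}$, $\bar y=z_{(i+1)c}$ and $\beta=1+1/y$.
\begin{enumerate}
\item The mass $Z$ of $R$ is at least $T/2^y$.
\item For $h,h'\in R$ and $s\in B$ we have $1/y\le b_h(s)\le\beta\, b_{h'}(s)$.
\item For $h\in R$ and $s\notin B$ we have $b_h(s)<1/\bar y$.
\end{enumerate}
\end{lemma}
\begin{proof}
A belief has $n$ entries, so they all avoid one of the $n+1$ disjoint intervals $[1/z_{(i+1)c},1/z_{ic})$. Choose $i$ such that this happens for good histories of mass at least $\epsilon T/(2n+2)$. Group these histories by the vector $(\lfloor y^2b_h(s)\rfloor)_{s\in S}$, and let $R$ be a group of largest mass. By~\eqref{eq:large},
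\[
Z\ \ge\ \frac{\epsilon T}{(2n+2)(y^2+1)^n}\ \ge\ \frac{T}{y^{3n}}\ \ge\ \frac T{2^y}.
\]
Let $B$ be the set of coordinates where the common vector is at least $y$. For every $h\in R$ we have $B=\{s\mid b_h(s)\ge1/y\}$, which is non-empty as $y\ge n$. Item~2 holds because corresponding entries differ by at most $1/y^2$. Item~3 holds by the choice of $i$.
\end{proof}

\noindent{\bf Excursions and their flow.}
For $h\in R$, the \emph{excursion} of $h$ is the plan that plays $\sigma(hu)$ after $u$, and stops at the first non-empty $u$ with $hu\in R$ or $|hu|=T$. Write $\prb_{h,s}$ and $\Exp_{h,s}$ for this plan started in $s$. Define
\[
\rho(h)=\frac{\prb(h)}Z,\qquad \pi(h,s)=\rho(h)\,b_h(s),\qquad
J(U,U')=\sum_{h\in R,\ s\in U}\pi(h,s)\,\prb_{h,s}(X_\tau\in U')
\]
for $U,U'\subseteq S$. We omit the braces around singletons.

The numbers $1/z_j$ with $ic<j\le(i+1)c$ delimit $n^2+1$ disjoint intervals. One of these contains none of the $n^2$ numbers $J(s,s')$. So there are integers $x$ and $\bar x=\tow(k,x)$, with $2^y\le x$ and $\bar x\le\bar y$, such that every pair $(s,s')$ is
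\[
\text{either \emph{heavy}: }J(s,s')\ge1/x,\qquad\text{or \emph{light}: }J(s,s')<1/\bar x .
\]
Note that $\bar x\ge x^{10}$, that $x\ge n^2+1$, and that $T\ge x\bar x$.

In a play of $\sigma$, let $t_1<\dots<t_m$ be the times with $H_t\in R$, and let $t_{m+1}=T$. Given $H_{t}=h\in R$ and $X_t=s$, the play from $t$ up to the next of these times has law $\prb_{h,s}$. These pieces have total length at most $T$. Moreover, the sequence $X_{t_1},\ldots,X_{t_{m+1}}$ enters and leaves any set $U$ alternately. Taking expectations and dividing by $Z$ gives
\begin{align}
\sum_{h\in R,\ s\in S}\pi(h,s)\,\Exp_{h,s}(\tau)&\le T/Z\le x,\label{eq:time}\\
|J(U,S\setminus U)-J(S\setminus U,U)|&\le1/Z\le1/\bar x\qquad(U\subseteq S).\label{eq:balance}
\end{align}
We will interrupt each excursion after $\ell=x^4$ steps. By~\eqref{eq:time} and Markov's inequality,
\begin{equation}\label{eq:long}
\sum_{h\in R,\ s\in S}\pi(h,s)\,\prb_{h,s}(\tau>\ell)\le x^{-3}.
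\end{equation}

\begin{lemma}\label{lem:component}
There is a non-empty set $K\subseteq B$ that is strongly connected by heavy pairs, and that no heavy pair enters or leaves, such that the quantities
\[
\Rew=\sum_{h\in R,\ s\in K}\pi(h,s)\,\Exp_{h,s}\Big(\sum_{t<\min(\tau,\ell)}r_t\Big),\qquad
\Len=\sum_{h\in R,\ s\in K}\pi(h,s)\,\Exp_{h,s}\big(\min(\tau,\ell)\big)
\]
satisfy $\Rew\ge\lambda\cdot\Len-x^{-2}$ and $\Len\ge1/y$.
\end{lemma}
\begin{proof}
For $s\notin B$ we have $J(s,S)<1/\bar x$, and hence $J(S,s)<2/\bar x$ by~\eqref{eq:balance}. So all heavy pairs lie in $B\times B$. Let $(s,s')$ be heavy, and let $U$ be the set reachable from $s'$ along heavy pairs. Only light pairs leave $U$, so~\eqref{eq:balance} gives $J(S\setminus U,U)\le(n^2+1)/\bar x<1/x$. Therefore $s\in U$. Thus $B$ splits into strongly connected components with no heavy pair between them.

All histories of $R$ are good, so
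\[
\sum_{h\in R,\ s\in S}\pi(h,s)\,\Exp_{h,s}\Big(\sum_{t<\min(\tau,\ell)}(r_t-\lambda)\Big)\ge0 .
\]
The states outside $B$ contribute at most $n\ell/\bar x\le x^{-2}$. Hence some component $K$ contributes at least $-x^{-2}$. Finally $\Len\ge1/y$, because $\tau\ge1$ and $b_h(s)\ge1/y$ on $K$.
\end{proof}

An excursion from $K$ ends in $K$ only with high probability. We now discard a few excursions, so that the remaining ones can be completed without any risk.

\begin{lemma}\label{lem:safe}
There is $R'\subseteq R$ with $\rho(R\setminus R')\le2x^{-6}$ such that the following holds. Let $h\in R'$, and let $u$ be a history of length at most $\ell$ that the excursion of $h$ can produce from a state of $K$. Then $K\cdot u$ is $K$-returnable. If the excursion stops at $u$, then $K\cdot u\subseteq K$.
\end{lemma}
\begin{proof}
Let $R'$ consist of all $h\in R$ such that, for every $s\in K$,
\[
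\Exp_{h,s}(\tau)\le x^8\qquad\text{and}\qquad\prb_{h,s}(X_\tau\notin K)\le x^8/\bar x .
\]
Recall that $\pi(h,s)\ge\rho(h)/y$ for $s\in K$. By~\eqref{eq:time}, the histories that violate the first condition have $\rho$-measure at most $yx^{-7}$. Since $J(K,S\setminus K)\le n^2/\bar x$, those that violate the second have measure at most $n^2yx^{-8}$. Both numbers are at most $x^{-6}$.

Let $h$ and $u$ be as in the statement, and put $L=x^{\ell+8}$. Each state of $K\cdot u$ ends a path from $K$ that has history $u$ and probability at least $p^\ell\ge x^{-\ell}$. From that state, the residual plan therefore has expected duration at most $L$, and stops outside $K$ with probability at most $L/\bar x$. As $L\le\tow(2,x)$, we have
\[
L\cdot\tow(2^{n+1},L)<\tow(2^{n+1}+3,x)\le\bar x .
\]
So Lemma~\ref{lem:return} applies to $K\cdot u$. If the residual plan stops at once, then $L/\bar x<1$ forces $K\cdot u\subseteq K$.
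\end{proof}

\noindent{\bf The replay strategy.}
The strategy starts in a state of $K$ and plays an infinite sequence of \emph{rounds}. In each round it does the following.
\begin{enumerate}
\item Draw $h\in R'$ with probability $\rho(h)/\rho(R')$, independently of the past.
\item Play the excursion of $h$ for $\min(\tau,\ell)$ steps, and let $u$ be the history of these steps.
\item If the excursion has not stopped, run the return procedure of Lemma~\ref{lem:canon} with support $K\cdot u$.
\end{enumerate}
By Lemma~\ref{lem:safe}, every round almost surely ends in $K$. The memory holds either a pair $(h,u)$ or a support. Since $\sigma$ is pure, a pair is determined by $|h|$ and at most $T$ observations. So there are at most $(T+1)n^{T+1}+2^n$ memory states. To have a single initial memory state we fix $h$ in the first round; this does not affect the limit of the averages.

\begin{lemma}\label{lem:replay}
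From every state of $K$, the average reward of the replay strategy converges almost surely to a constant $g\ge\lambda-\epsilon/2$.
\end{lemma}
\begin{proof}
Write $\prb'_{h,s}$ and $\Exp'_{h,s}$ for a round that starts in $s$ and draws $h$. The round coincides with the excursion unless $\tau>\ell$.

\smallskip\noindent{\em Flows across cuts.}
Split $K$ into non-empty sets $U$ and $U'$, and let
\[
J'(U,U')=\sum_{h\in R',\ s\in U}\pi(h,s)\,\prb'_{h,s}(\text{the round ends in }U').
\]
By~\eqref{eq:long} and Lemma~\ref{lem:safe}, $|J'(U,U')-J(U,U')|\le2x^{-3}$, and likewise with $U$ and $U'$ exchanged. Some heavy pair leads from $U$ to $U'$, so $J'(U,U')\ge1/(2x)$. All pairs between $K$ and $S\setminus K$ are light, so~\eqref{eq:balance} gives $|J(U,U')-J(U',U)|\le(n^2+1)/\bar x\le x^{-3}$. Therefore
\begin{equation}\label{eq:cut}
J'(U',U)\le J'(U,U')+5x^{-3}\le\beta\,J'(U,U').
\end{equation}
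The states at the beginnings of the rounds form a Markov chain on $K$. It is irreducible, since $J'(U,U')>0$ for every split. Let $\mu$ be its stationary distribution.

\smallskip\noindent{\em The stationary distribution is nearly proportional to the beliefs.}
For $h\in R'$ and $s\in K$ let $d(h,s)=\mu(s)/b_h(s)$, so that $\rho(h)\mu(s)=d(h,s)\pi(h,s)$. Fix $h_0\in R'$ and let $f(s)=d(h_0,s)$. By Lemma~\ref{lem:cell}, $f(s)/\beta\le d(h,s)\le\beta f(s)$.

List $K$ in non-increasing order of $f$. Split the list between two consecutive states $s$ and $s'$, into an initial part $U$ and a final part $U'$. Under $\mu$, the flows from $U$ to $U'$ and from $U'$ to $U$ are equal. Hence
\[
\frac{f(s)}{\beta}\,J'(U,U')\le\beta f(s')\,J'(U',U),
\]
and~\eqref{eq:cut} yields $f(s)\le\beta^3f(s')$. Going through the list, we obtain $\max d\le\beta^{3n}\min d$.

\smallskip\noindent{\em The gain.}
Rounds have finite expected length. By the ergodic theorem for the chain on $K$ and the strong law of large numbers, the average reward converges almost surely to
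\[
g=\frac{\sum d(h,s)\,\pi(h,s)\,\Exp'_{h,s}(\text{reward of the round})}
{\sum d(h,s)\,\pi(h,s)\,\Exp'_{h,s}(\text{length of the round})},
\]
with both sums over $h\in R'$ and $s\in K$. Let $\Rew'$ and $\Len'$ be these two sums without the factors $d(h,s)$. All terms are non-negative and $\Rew'\le\Len'$, so
\[
g\ge\beta^{-3n}\,\Rew'/\Len'\ge\Rew'/\Len'-3n/y .
\]
Discarding $R\setminus R'$ removes reward at most $2x^{-6}\ell$, so $\Rew'\ge\Rew-2x^{-2}$. By~\eqref{eq:long}, the return procedure adds length at most $Dx^{-3}$, so $\Len'\le\Len+x^{-2}$. Lemma~\ref{lem:component} now gives
\[
\frac{\Rew'}{\Len'}\ge\frac{\lambda\cdot\Len-3x^{-2}}{\Len+x^{-2}}\ge\lambda-4yx^{-2}\ge\lambda-\frac4y .
\]
Thus $g\ge\lambda-(3n+4)/y\ge\lambda-\epsilon/2$ by~\eqref{eq:large}.
\end{proof}

\begin{theorem}[Strategy complexity]\label{thm:main}
Let $G$ be a POMDP with $n$ states, let $\epsilon\in(0,1)$, and let
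\[
N=\tow\big(12n^32^n,\ \lceil|\act|/(p\epsilon)\rceil\big).
\]
\begin{enumerate}
\item For all $T\ge N$ we have $\peak(G)\le V_T/T\le\peak(G)+\epsilon$.
\item Some strategy with at most $N$ memory states reaches from $s_0$, with positive probability, a recurrent class of gain at least $\peak(G)-\epsilon$.
\item For both payoffs, $\peak(G)$ equals the positive value, and it equals the largest expectation value of a state.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $(n+1)c+3\le3n^3$, we have $N\ge z_{(n+1)c+2}$. For every $T\ge z_{(n+1)c+1}$, Lemmas~\ref{lem:replay} and~\ref{lem:peak} give $V_T/T-\epsilon\le g\le\peak(G)$. This proves item~1.

For item~2 take $T=z_{(n+1)c+1}$. Play the actions of a shortest path from $s_0$ to $K$, and then start the replay strategy, extended arbitrarily to unexpected observations. With positive probability it starts in $K$, and then its averages converge to $g\ge\peak(G)-\epsilon$. The memory has size at most $n+(T+1)n^{T+1}+2^n\le\tow(2,T)\le N$.

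In item~3 the upper bounds are Lemma~\ref{lem:peak}. The lower bounds follow from item~2 and Lemma~\ref{lem:replay}, as $\epsilon$ is arbitrary.
\end{proof}

\section{Computational complexity}

Theorem~\ref{thm:main} reduces the positive value and the value of a constant-gain POMDP to a finite-horizon problem. It remains to treat almost-sure winning for $\limsupavg$. For this payoff a failed attempt does no harm, provided that the controller can always try again.

\smallskip\noindent{\bf Closed families.}
Let $\fam$ be a family of non-empty subsets of $S$. An action $a$ is \emph{$\fam$-allowed} at $B$ if every non-empty $B\cdot(a,o)$ belongs to $\fam$. The family is \emph{closed} if it contains $\{s_0\}$ and each of its members has an $\fam$-allowed action.

For closed $\fam$ define a POMDP $G_\fam$ on the pairs $(s,B)$ with $s\in B\in\fam$. The pair has observation $\gamma(s)$. An $\fam$-allowed action $a$ has reward $r(s,a)$ and leads to $(s',B\cdot(a,\gamma(s')))$ with probability $\delta(s,a)(s')$. Any other action behaves like one fixed $\fam$-allowed action at $B$. A controller of $G$ that knows the initial support can simulate any strategy of $G_\fam$, and its support then stays in $\fam$. Let $\peak_\fam(s,B)$ be the peak value of $G_\fam$ with initial state $(s,B)$.

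\begin{lemma}\label{lem:limsup}
The almost-sure value of $\limsupavg$ equals
$\displaystyle\max_{\fam\text{ closed}}\ \min_{s\in B\in\fam}\peak_\fam(s,B)$.
\end{lemma}
\begin{proof}
Suppose that $\sigma$ ensures $\limsupavg\ge\lambda$ almost surely. Let $\fam$ consist of the sets $\{s_0\}\cdot h$, for the histories $h$ of positive probability. This family is closed, and $\sigma$ plays only $\fam$-allowed actions. For such a history $h$ and $s\in B=\{s_0\}\cdot h$, the event that $h$ occurs and ends in $s$ has positive probability. So the continuation of $\sigma$ after $h$ ensures $\limsupavg\ge\lambda$ almost surely from $(s,B)$. By Lemma~\ref{lem:peak}, $\peak_\fam(s,B)\ge\lambda$.

Conversely, let $\fam$ be closed and let $0\le\lambda<\peak_\fam(s,B)$ for all pairs $(s,B)$. By Theorem~\ref{thm:main}, each pair has a strategy $\sigma_{s,B}$ that achieves $\limavg>\lambda$ from it with positive probability. By Fatou's lemma there are $\eta>0$ and $L_0$ such that, for all pairs and all $L\ge L_0$, the average of the first $L$ rewards exceeds $\lambda$ with probability at least $\eta$.

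Play in phases, where phase $j\ge1$ has length $L_j=j(L_0+\dots+L_{j-1})$. If a phase starts with support $B$, guess $s\in B$ uniformly and simulate $\sigma_{s,B}$. The support stays in $\fam$ whether or not the guess is right. Given the whole past, the average of the phase exceeds $\lambda$ with probability at least $\eta/n$. So almost surely this happens in infinitely many phases $j$. At the end of each of them the overall average is at least $\lambda j/(j+1)$.
\end{proof}

\begin{theorem}\label{thm:upper}
The following values can be approximated in TOWER, and in elementary time when the number of states is fixed:
(1)~the positive value of $\limavg$ and of $\limsupavg$;
(2)~the almost-sure value of $\limsupavg$; and
(3)~the expectation value of either payoff in constant-gain POMDPs.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, the values in (1) and (3) equal $\peak(G)$, which is within $\epsilon$ of $V_N/N$. Enumerating the pure strategies of horizon $N$ computes $V_N$ in time elementary in $N$ and the input size. For (2), apply this procedure to each of the at most $2^{2^n}n2^n$ POMDPs in Lemma~\ref{lem:limsup}. Each of them has at most $n2^n$ states. In all cases the running time is a tower with the input size on top, whose height is an elementary function of $n$ alone.
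\end{proof}

\section{Lower bounds}

Throughout this section $\kappa$ is a constant such that $1/\kappa$ is an integer and $1/\kappa\ge30$.

\subsection{Long horizons are necessary}

We describe a machine that earns reward in a state $\ok$ and sometimes breaks down. Each repair step succeeds with probability $\frac12$, and the controller does not see whether it has succeeded. Checking a machine that is still broken makes the fault worse, and the worst fault is permanent. With one level of faults this is the familiar example in which waiting lowers the risk but never removes it. Every further level buys one more exponential of time.

In both constructions below the initial state is $\ok$. Transitions that are not mentioned are self-loops, and rewards that are not mentioned are~$0$.

\smallskip\noindent{\bf The blind gadget.}
The POMDP $\gad_m$ has one observation. Its states are $\ok$, the faulty states $f_1,\ldots,f_{m+1}$, and the repaired states $g_1,\ldots,g_m$. For $1\le i\le m$:
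\begin{itemize}
\item action $\work$ in $\ok$ has reward $1$, and leads to $f_1$ with probability $\kappa^3$;
\item action $\fix$ leads from $f_i$ to $g_i$ with probability $\frac12$;
\item action $\chk_i$ leads from $g_i$ to $\ok$, and from $f_i$ to $f_{i+1}$.
\end{itemize}

\begin{lemma}\label{lem:blind}
We have $\peak(\gad_m)=0$, and $V_T(\ok)\ge(1-10\kappa)T$ for some $T\ge\tow(m)$.
\end{lemma}
\begin{proof}
If the peak value were positive, Theorem~\ref{thm:main} would give a finite-memory strategy with a recurrent class of positive gain. This class uses $\work$ in $\ok$, so it meets $f_1$. Suppose it meets $f_i$ with $i\le m$. From there some path of the chain returns to $\ok$, and it must use $\chk_i$. Up to the first $\chk_i$, the same actions and memory updates are possible while the state stays $f_i$, since there is only one observation. So the class meets $f_{i+1}$. By induction it meets the absorbing state $f_{m+1}$, a contradiction.

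For the second claim let $a_1=1/\kappa$ and $a_{i+1}=2^{a_i}$, and define the words
\[
u_0=\work,\qquad u_i=u_{i-1}^{\,a_i^2}\ \fix^{3a_i}\ \chk_i .
\]
By induction, $u_i$ leads from $\ok$ to $\ok$ or $f_{i+1}$, and to the latter with probability at most $a_{i+1}^{-3}$. Indeed, $u_{i-1}$ does not leave $\{f_i,g_i\}$, and $f_i$ survives $\fix^{3a_i}$ with probability $2^{-3a_i}$. It follows that each copy of $u_{i-1}$ in $u_i$ starts in $\ok$ with probability at least $1-1/a_i$. The last $3a_i+1$ letters are at most a fraction $4/a_i$ of $u_i$. So the expected average reward of $u_i$ from $\ok$ is at least that of $u_{i-1}$ minus $5/a_i$. As $\sum_i1/a_i\le2\kappa$, we can take $T=|u_m|\ge a_m\ge\tow(m)$.
\end{proof}

\noindent{\bf The counting gadget.}
With observations the level of the fault can be written in binary, and the state needs to store only one hidden bit of it. The POMDP $\gad'_d$ has states $\ok$, $g$, $\dead$, and faulty states $(j,b)$ for $1\le j\le d$ and $b\in\{0,1\}$. The controller observes only whether the state is $\ok$.
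\begin{itemize}
\item In $\ok$ every action has reward $1$, and with probability $\kappa$ leads to $(j,0)$ for a uniformly random $j$.
\item Action $\fix$ leads from $(j,b)$ to $g$ with probability $\frac12$.
\item Action $\chk_i$, for $1\le i\le d$, leads from $g$ to $\ok$. It leads from $(j,1)$ to $(j,0)$ if $j<i$, and from $(i,0)$ to $(i,1)$. It leaves $(j,b)$ unchanged if $j>i$, and leads from the other faulty states to $\dead$.
\end{itemize}
For $0\le v<2^d$ with binary digits $v_1,\ldots,v_d$, least significant first, let $F_v=\{(j,v_j)\mid 1\le j\le d\}$. Action $\chk_i$ avoids $\dead$ from all states of $F_v$ exactly when $i$ is the position of the first zero of $v$. In that case it maps $F_v$ onto $F_{v+1}$.

\begin{theorem}[Horizon]\label{thm:horizon}
The POMDP $\gad'_d$ has $2d+3$ states and peak value $0$. For every integer $k\ge1$ and $T=\tow(2^d-1,k)$, it satisfies
\[
\frac{V_T(\ok)}T\ge\frac1{1+\kappa(k+6)} .
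\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, for the first claim it suffices to exclude a recurrent class of positive gain. Such a class meets $\ok$, and hence avoids $\dead$. It contains $F_0\times\{m\}$ for some memory state $m$. Suppose that it contains $F_v\times\{m\}$. A path from this set back to $\ok$ begins with some $\fix$ actions followed by some $\chk_i$. The same actions and memory updates are possible from every state of $F_v$, with all repair steps failing. Since $\dead$ is avoided, $i$ is the position of the first zero of $v$, and the class contains $F_{v+1}\times\{m'\}$ for some $m'$. At $v=2^d-1$ this is a contradiction.

For the second claim let $k_i=\tow(i-1,k)$. After each departure from $\ok$, make attempts $i=1,\ldots,2^d-1$ until $\ok$ is observed. Attempt $i$ plays $\fix^{k_i}$ and then the check that maps $F_{i-1}$ to $F_i$. For $i\ge2$ it takes place with probability $2^{-(k_1+\dots+k_{i-1})}\le2^{2-i}/k_i$. So the attempts take at most $k+1+\sum_{i\ge2}2^{3-i}=k+5$ steps in expectation. They all fail with probability at most $1/T$. Hence a departure costs at most $k+6$ of the first $T$ steps in expectation. Let $E$ be the expected number of these $T$ steps spent in $\ok$. The expected number of departures is $\kappa E$, so $T-E\le\kappa(k+6)E$.
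\end{proof}

Taking $k=1$ shows that the height in Theorem~\ref{thm:main}(1) must be $2^{\Omega(n)}$, even for $\epsilon=\frac12$. Letting $k$ grow shows that, for a fixed POMDP, $V_T/T$ can converge as slowly as the reciprocal of a logarithm iterated $2^{\Omega(n)}$ times.

\subsection{TOWER-hardness}

\noindent{\bf Counter machines.}
We use deterministic Minsky machines with four counters, all initially zero. They simulate Turing machines with elementary slowdown~\cite{Min67}. We first rewrite such a machine as a finite graph with initial vertex $q_0$ and final vertex $q_f$. The edges are labeled $\inc_j$, $\dec_j$ or $\zero_j$, and act on five \emph{integer} counters. An increment becomes $\inc_j$, and the zero branch of a test becomes $\zero_j$. The branch that decrements a positive counter becomes
\[
\dec_j\ (\dec_j\,\inc_5)^*\ \zero_j\ (\dec_5\,\inc_j)^*\ \zero_5 .
\]
The halting instruction becomes $\dec_1^*\,\zero_1\cdots\dec_4^*\,\zero_4\,\zero_5$, with self-loops for the stars. It ends in $q_f$, which has no outgoing edge.

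A \emph{run} is any path from $q_0$ to $q_f$. It is \emph{valid} if each $\zero_j$ occurs when counter $j$ is $0$. The displayed segment can be traversed validly only if counter $j$ is positive, and then in exactly one way, which decrements it. So a machine that does not halt has no valid run. A machine that halts in $L$ steps has exactly one, of length $O(L^2)$.

\smallskip\noindent{\bf Testing runs.}
The following probabilistic finite automaton $\pfa$ is a variant of the construction of~\cite{Fre81,CL89}; see~\cite{Rote24} for an exposition. We give it in full because we need its exact probabilities. Let $\theta=\kappa^2/2$. The letters are the edges of the graph and a separator $\$$. The states are the initial state $\idle$, the absorbing states $\acc$ and $\rej$, and the pairs $(q,e)$ of a vertex $q\ne q_f$ and a vector $e\in\{\vec0\}\cup\{-1,1\}^5$. States other than $\acc$ and $\rej$ are \emph{undecided}.
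\begin{itemize}
\item The letter $\$$ leads from every undecided state to $(q_0,e)$. Here $e=\vec0$ with probability $1-\kappa$, and otherwise $e$ is uniform in $\{-1,1\}^5$. Edges leave $\idle$ unchanged.
\item In $(q,e)$, an edge that does not start at $q$ leads to $\idle$. An edge that starts at $q$ is \emph{passed} with probability $\theta^{1+e_j}$, $\theta^{1-e_j}$ or $1$, according to whether its label is $\inc_j$, $\dec_j$ or $\zero_j$. If it is not passed, the automaton moves to $\idle$.
\item Passing an edge updates the vertex. If the label is $\zero_j$ and $e\ne\vec0$, then $e_j$ is redrawn uniformly from $\{-1,1\}$. On reaching $q_f$ the automaton moves to $\acc$ if $e=\vec0$, and to $\rej$ otherwise.
\end{itemize}
A decision can be made only at the end of a factor $\$\xi$, where $\xi$ is a run. Let $\|\xi\|$ be the number of increments and decrements in $\xi$. For each zero test of $\xi$, let $\Delta$ be the net change of the tested counter since its previous test, or since the start. The run is valid exactly when all $\Delta$ are $0$. Each increment and decrement is followed by a test of its counter, and the signs of the segments between tests are independent. So reading $\$\xi$ from an undecided state gives
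\begin{equation}\label{eq:test}
\prb(\acc)=(1-\kappa)\,\theta^{\|\xi\|},\qquad
\prb(\rej)=\kappa\,\theta^{\|\xi\|}\prod_{\text{zero tests}}\frac{\theta^{\Delta}+\theta^{-\Delta}}2 .
\end{equation}

\begin{lemma}\label{lem:test}
If $\xi$ is not valid, then $\prb(\acc)\le\kappa\,\prb(\rej)$ in~\eqref{eq:test}. If the machine does not halt, the same inequality holds for every input word. If it halts in $L$ steps, then some word of length $2^{O(L^2)}$ leads to $\acc$ with probability at least $1-2\kappa$.
\end{lemma}
\begin{proof}
Every factor of the product is at least $1$, and a factor with $\Delta\ne0$ is at least $1/(2\theta)=\kappa^{-2}$. This proves the first claim. The second follows by summing over the factors $\$\xi$ of the word. For a valid run $\xi$, reading $\$\xi$ makes a decision with probability $\theta^{\|\xi\|}$, and the decision is $\acc$ with conditional probability $1-\kappa$. After $\lceil\theta^{-\|\xi\|}/\kappa\rceil$ repetitions the automaton is undecided with probability at most $\exp(-1/\kappa)\le\kappa$.
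\end{proof}

\noindent{\bf Reduction.}
Let $\gad$ be one of the gadgets $\gad_m$ and $\gad'_d$. The POMDP $G(\pfa,\gad)$ alternates between \emph{test phases} and \emph{reward phases}. Its states are the states of $\pfa$, and the pairs $(s,b)$ of a state of $\gad$ and a \emph{flag} $b\in\{0,1\}$. The initial state is $\idle$. Its actions are the letters of $\pfa$ and the actions of $\gad$.
\begin{itemize}
\item In a state of $\pfa$, letters act as in $\pfa$. Any action of $\gad$ ends the test phase. It leads to $(\ok,1)$ from $\acc$, and to $(\ok,0)$ from the other states.
\item In $(s,b)$, an action $a$ of $\gad$ acts on $s$ as in $\gad$, keeps the flag, and has reward $b\cdot r(s,a)$. Any letter of $\pfa$ is a \emph{reset} and leads to $\idle$.
\item All other rewards are $0$. The pair $(s,b)$ has the observation of $s$, and the states of $\pfa$ have the observation of $\ok$.
\end{itemize}
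The observations carry no information about the random choices of $\pfa$ or about the flag. If $\gad$ is blind, then so is $G(\pfa,\gad)$.

\begin{lemma}\label{lem:compose}
The POMDP $G=G(\pfa,\gad)$ has the following properties.
\begin{enumerate}
\item For both payoffs and from every initial distribution, the positive, almost-sure and expectation values all equal $\peak(G)$. They are approached by finite-memory strategies.
\item Suppose that a word $v$ leads to $\acc$ with probability at least $1-2\kappa$, and that $V_T(\ok)\ge(1-10\kappa)T$ in $\gad$ for some $T\ge(|v|+2)/\kappa$. Then $\peak(G)\ge1-13\kappa$.
\item Fix a finite-memory strategy. Let $P_b(m,m')$ be the probability that a test phase begun with memory $m$ ends by entering $(\ok,b)$ with memory $m'$. If $P_1(m,m')\le\eta P_0(m,m')$ for all $m$ and $m'$, then every recurrent class has gain at most $\eta$.
\end{enumerate}
\end{lemma}
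\begin{proof}
A recurrent class of positive gain contains a reset. Otherwise it would stay in one copy of $\gad$ and use only actions of $\gad$, which contradicts $\peak(\gad)=0$ by Lemma~\ref{lem:peak}.
\begin{enumerate}
\item The values are at most $\peak(G)$ by Lemma~\ref{lem:peak}, so assume $\peak(G)>0$. Theorem~\ref{thm:main} gives recurrent classes with positive gain arbitrarily close to $\peak(G)$. Each contains some pair $(\idle,m)$. An action of $\gad$ followed by a letter of $\pfa$ leads from every state to $\idle$. Continuing with memory $m$ then attains the gain almost surely.

\item Repeat the following: play $v$, end the test phase, play optimally in $\gad$ for $T$ steps, and reset. The repetitions are independent and have length at most $(1+\kappa)T$. So the payoff is almost surely at least $(1-2\kappa)(1-10\kappa)/(1+\kappa)\ge1-13\kappa$.

\item Consider a recurrent class of positive gain. In it the two kinds of phases alternate and have finite expected length. Let $\nu(m)$ be the long-run frequency, per step, of test phases begun with memory $m$. Let $E(m')$ be the expected length of a reward phase begun with memory $m'$; it does not depend on the flag. The long-run fraction of time with flag $b$ is $\sum_{m,m'}\nu(m)P_b(m,m')E(m')$, where terms of frequency zero are omitted. So the fraction with flag $1$ is at most $\eta$ times the fraction with flag $0$. Only flag $1$ earns reward.\qedhere
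\end{enumerate}
\end{proof}

\begin{theorem}[Computational complexity]\label{thm:hard}
For every fixed $\epsilon\in(0,\frac12)$ and each of the values in Theorem~\ref{thm:upper}, it is TOWER-hard to distinguish value at least $1-\epsilon$ from value at most $\epsilon$. This holds for blind constant-gain POMDPs with rewards in $\{0,1\}$. The three approximation problems are therefore TOWER-complete.
\end{theorem}
\begin{proof}
Choose $\kappa\le\epsilon/13$. Let a language be decidable in time $\tow(e(|z|))$, with $e$ elementary and $e(|z|)\ge|z|$. From an input $z$ construct a Minsky machine that halts within $\tow(e(|z|)+O(1))$ steps if $z$ is in the language, and runs forever otherwise. Let $\pfa$ be its automaton, and let $G=G(\pfa,\gad_m)$ with $m=e(|z|)+C$ for a sufficiently large constant $C$. The construction takes elementary time.

If $z$ is in the language, then the word $v$ of Lemma~\ref{lem:test} satisfies $(|v|+2)/\kappa\le\tow(m)$. By Lemmas~\ref{lem:blind} and~\ref{lem:compose}(2), $\peak(G)\ge1-\epsilon$.

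Suppose that $z$ is not in the language, and fix a finite-memory strategy. The word played in a test phase, and the memory at its end, are independent of the random choices of $\pfa$. So Lemma~\ref{lem:test} gives the hypothesis of Lemma~\ref{lem:compose}(3) with $\eta=\kappa$. Since the strategy was arbitrary, Theorem~\ref{thm:main} gives $\peak(G)\le\kappa\le\epsilon$.

By Lemma~\ref{lem:compose}(1), $G$ has constant gain and all the values equal $\peak(G)$.
\end{proof}

\begin{remark}\label{rem:undec}
The undecidable entries of Table~\ref{tab:results} come from the earlier constructions, in which the gadget is a single state with reward $1$ and one action. If the machine halts, long reward phases give payoff at least $1-3\kappa$ almost surely. If it does not halt, every step has expected reward at most $\kappa$, so $\Exp(\limavg)\le\kappa$ by Fatou's lemma. Hence the almost-sure value of $\limavg$ is not approximable. If resets are removed, and every action in $(\ok,b)$ has reward $b$, then both payoffs are $0$ or $1$. The best probability of payoff $1$ is then at least $1-2\kappa$ or at most $\kappa$. For small $\kappa$ this gives the other entries.
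\end{remark}

\subsection{Large memory is necessary}

A pure strategy with little memory cannot write down a very long run. A randomized strategy can, with small probability, and in the test above small probabilities matter. The next lemma will show that such a strategy also writes down a much shorter run too often.

\begin{lemma}\label{lem:pump}
Let $E$ be a substochastic matrix of dimension $a$, let $u$ and $v$ be non-negative vectors, and let $N\ge a$. Then $u^{\top}E^Nv\le(2N)^a\max_{0\le j<a}u^{\top}E^jv$.
\end{lemma}
\begin{proof}
Let $\mu_1,\ldots,\mu_a$ be the eigenvalues of $E$, with multiplicity; they have modulus at most $1$. Newton interpolation and the Cayley--Hamilton theorem give
\[
E^N=\sum_{j<a}h_{N-j}(\mu_1,\ldots,\mu_{j+1})\prod_{i=1}^{j}(E-\mu_iI).
\]
Here $h_{N-j}$ is the sum of all $\binom Nj$ monomials of degree $N-j$ in $j+1$ variables. Expanding the products writes $E^N$ as a combination of $E^0,\ldots,E^{a-1}$. The moduli of the coefficients sum to at most $\sum_{j<a}N^j2^j\le(2N)^a$.
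\end{proof}

\begin{theorem}[Memory]\label{thm:memory}
For every fixed $\epsilon\in(0,\frac12)$ there are POMDPs with arbitrarily large numbers $n$ of states, with $O(n)$ actions, two observations and $1/p=O(n)$, such that:
\begin{enumerate}
\item some finite-memory strategy ensures $\limavg\ge1-\epsilon$ almost surely; and
\item every finite-memory strategy that achieves $\limavg>\epsilon$ with positive probability has at least $\tow(2^{\Omega(n)})$ memory states.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\kappa\le\epsilon/14$, let $d$ be large, and let $N=\tow(2^{d-1})$. A Minsky machine with $O(d)$ instructions computes $2^{d-1}$ by repeated doubling, and then applies $y\mapsto2^y$ that many times, starting from $1$. It halts after at most $N^2$ steps with $N$ in its first counter. Let $\pfa$ be its automaton and $G=G(\pfa,\gad'_d)$, so that $n=\Theta(d)$. The word of Lemma~\ref{lem:test} has length $2^{O(N^4)}$. Theorem~\ref{thm:horizon} with $k=1$ gives $V_T(\ok)\ge(1-7\kappa)T$ for $T=\tow(2^{d-1}-1,N)$. So item~1 follows from Lemma~\ref{lem:compose}(1) and~(2).

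For item~2, fix a strategy with $a\le\sqrt N$ memory states. We verify the hypothesis of Lemma~\ref{lem:compose}(3) with $\eta=2\kappa$. Then all gains are at most $2\kappa\le\epsilon$, which suffices since $\sqrt N\ge\tow(2^{d-1}-1)$.

The unique valid run is $\xi_N=\xi'\,t^N\,\xi''$, where $t$ is the self-loop that empties the first counter at the end. For every $j$, the word $\xi_j=\xi'\,t^j\,\xi''$ is a run, and $\|\xi_j\|=\|\xi_N\|-N+j$. Fix the memory states $m$ and $m'$ at the start and the end of a test phase. For a memory state $m''$, let $\omega_j(m'')$ be the probability that the strategy, from $m''$, plays $\$\xi_j$ next and later ends the phase with memory $m'$. The observation is constant during the phase. So $\omega_j(m'')=u^\top E^jv$ for non-negative vectors $u$ and $v$, where $E(m_1,m_2)$ is the probability that in memory $m_1$ the strategy plays $t$ and moves to $m_2$. For large $d$ we have $(2N)^a\theta^{N-a}\le\kappa^2$, and Lemma~\ref{lem:pump} gives
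\[
\omega_N(m'')\,\theta^{\|\xi_N\|}\ \le\ (2N)^a\,\theta^{N-a}\sum_{j<a}\omega_j(m'')\,\theta^{\|\xi_j\|}\ \le\ \kappa\sum_{j<a}\omega_j(m'')\,\kappa\,\theta^{\|\xi_j\|}.
\]
Multiply by the probability that, at step $i$ of the phase, the automaton is undecided and the memory is $m''$. Sum over $i$ and $m''$. By~\eqref{eq:test}, the left side is then at least the probability of accepting through the valid run and ending with $m'$. The right side is at most $\kappa P_0(m,m')$. By Lemma~\ref{lem:test}, acceptance through invalid runs contributes at most another $\kappa P_0(m,m')$. Hence $P_1(m,m')\le2\kappa P_0(m,m')$.
\end{proof}

\section{Conclusion}

We determined the cost of approximate quantitative guarantees for POMDPs with limit-average payoff. The positive value, the almost-sure limsup value, and the expectation value under constant gain are all TOWER-complete to approximate. The horizon that reveals the peak value, and the memory needed to approach it with positive probability, are towers of height $2^{\Theta(n)}$ in the worst case. The memory upper bound concerns positive winning only: under constant gain we approximate the value, but do not bound the size of a near-optimal strategy from a given state. Our constructions of exponential height use two observations, whereas the blind gadget gives linear height. We leave open the exact height for blind POMDPs.

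\end{document}
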